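# Chromatic PAC-Bayes Bounds by Counting and Linearizing: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chromatic PAC-Bayes bound of Ralaivola, Szafranski and Stempfel controls the risk of Gibbs classifiers trained on dependent data. Its proof, like the usual proofs for independent data, estimates a binary Kullback-Leibler divergence for each classifier and then merges the estimates by joint convexity. We show that these two steps can be dropped together. The theorem, with its exact constants, follows from Markov's inequality, the binomial theorem and $\ln x\le x-1$. The idea is to write an inequality that is linear in the empirical and true errors, average it, and only then choose its two free parameters. In the appendix, a small change gives the same bound for $[0,1]$-valued losses and non-identically distributed data.

## 1 Introduction

### 1.1 Background

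PAC-Bayes bounds (McAllester, 1999) compare the empirical and true errors of a randomized classifier, uniformly over the distribution from which the classifier is drawn. In the version of Langford and Seeger (2001) and Seeger (2002), the comparison is made through the binary Kullback-Leibler divergence $\mathrm{kl}$, and the data are independent and identically distributed (IID).

Ralaivola, Szafranski and Stempfel (2009), hereafter RSS, extended this version to dependent data. When a sample of size $m$ has a fractional cover of weight $\omega$ by independent subsamples, their bound is the IID bound for a sample of size $m/\omega$. Each subsample may have its own prior and posterior.

### 1.2 Contribution

We give a short, self-contained proof of the main theorem of RSS, their Chromatic PAC-Bayes Bound (I). The statement is unchanged: the bound is two-sided, the cover, priors and posteriors are arbitrary, and the constants are the same.

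The proof uses no property of $\mathrm{kl}$ other than its definition, which enters only in the last step. In particular, it needs no exponential moment of $\mathrm{kl}$, no entropy estimate of binomial probabilities, and no convexity of $\mathrm{kl}$.

### 1.3 Related Results

Fractional covers were used for concentration inequalities by Janson (2004), and Zhang and Amini (2022) survey their use in learning. Abélès, Clerico and Neu (2024) treat graph-dependent data through online learning; their bounds concern the difference of the two errors.

The proof of RSS adapts those of Seeger (2002) and Langford (2005). The shortest IID proofs that we know of have the same structure; see Maurer (2004), Germain et al. (2009) and Audibert (2010, Appendix C). Langford's is the closest to ours, and **our first step, which averages the reciprocal probability of the observed error count, is taken from it** (Langford, 2005, Section 5). He continues with an entropy estimate of that probability and with the convexity of $\mathrm{kl}$. This continuation is the part that we replace. Jang et al. (2023) take another route, which relies on a regret bound for a betting algorithm.

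Our two free parameters describe an exponential tilt, as in Chernoff (1952). Catoni (2007, Theorem 1.2.6) gives a PAC-Bayes bound for a tilt fixed before the data are seen. Germain et al. (2009, Proposition 2.1) observe that optimizing this tilt yields $\mathrm{kl}$. Catoni's bound does not permit that optimization, because the best tilt depends on the sample (see Foong et al., 2021). Rodríguez-Gálvez, Thobaben and Skoglund (2023, Appendix A.1) start from the $\mathrm{kl}$ bound and deduce linear bounds that hold for all tilts at once. We use the same classical variational formula in the opposite direction, after proving the linear bounds directly.

### 1.4 Organization of the Paper

Section 2 sets the notation. Section 3 states the chromatic bounds and contains the proof, in Section 3.4. Section 4 recovers the IID and ranking bounds. The appendix deals with general losses and marginals.

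## 2 IID PAC-Bayes Bound

Let $\mathcal H$ be a family of real-valued classifiers on $\mathcal X$, and let $D$ be a distribution on $\mathcal Z=\mathcal X\times\{-1,+1\}$. The loss of $h$ on $Z=(X,Y)$ is $r(h,Z)=\mathbb I_{Yh(X)<0}$, which we assume jointly measurable. For a sample $\mathbf Z=\{Z_i\}_{i=1}^m$, put
$$R(h)=\mathbb E_{Z\sim D}\,r(h,Z),\qquad \hat R(h,\mathbf Z)=\frac1m\sum_{i=1}^m r(h,Z_i).$$
A distribution $Q$ on $\mathcal H$ has true error $e_Q=\mathbb E_{h\sim Q}R(h)$ and empirical error $\hat e_Q(\mathbf Z)=\mathbb E_{h\sim Q}\hat R(h,\mathbf Z)$. The two divergences are
$$\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},\qquad \mathrm{KL}(Q\|P)=\mathbb E_{h\sim Q}\ln\frac{dQ}{dP}(h).$$
As usual, $0^0=1$, $0\ln(0/v)=0$ for $v\ge0$, and $u\ln(u/0)=+\infty$ for $u>0$. We set $\mathrm{KL}(Q\|P)=+\infty$ unless $Q\ll P$, and write $[m]=\{1,\dots,m\}$.

**Theorem 1 (IID PAC-Bayes Bound; Seeger, 2002; Langford, 2005).** *Fix $D$, $\mathcal H$, $\delta\in(0,1]$ and a prior $P$. With probability at least $1-\delta$ over $\mathbf Z\sim D^m$,*
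$$\forall Q,\quad \mathrm{kl}(\hat e_Q(\mathbf Z)\|e_Q)\le\frac1m\left[\mathrm{KL}(Q\|P)+\ln\frac{m+1}{\delta}\right].\tag{1}$$

We do not use this theorem. It comes out as a special case in Section 4.1.

## 3 Chromatic PAC-Bayes Bounds

From now on, $\mathbf Z$ has a joint distribution $\mathbf D_m$ whose $m$ marginals all equal $D$.

### 3.1 Dependency Graph, Fractional Covers

**Definition 1 (Dependency Graph).** A graph $\Gamma$ on $[m]$ is a *dependency graph* for $\mathbf Z$ if the variables $\{Z_i\}_{i\in C}$ are mutually independent whenever $C$ spans no edge.

**Definition 2 (Fractional Covers).** A *proper exact fractional cover* of $\Gamma$, or *cover* for short, is a family $\mathbf C=\{(C_j,\omega_j)\}_{j=1}^n$ of sets $C_j\subseteq[m]$ spanning no edge, with weights $\omega_j\in[0,1]$ such that
$$\forall i\in[m],\quad\sum_{j:\,i\in C_j}\omega_j=1.\tag{2}$$
Its weight is $\omega=\sum_j\omega_j$. The least weight of a cover is the *fractional chromatic number* $\chi^*$.

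Sets of weight zero play no role and are discarded. Following RSS, we write
$$\mathbf Z^{(j)}=\{Z_i\}_{i\in C_j},\qquad \alpha_j=\frac{\omega_j}{\omega},\qquad \pi_j=\frac{\omega_j|C_j|}{m}.$$
Clearly $\sum_j\alpha_j=1$, and summing (2) over $i$ gives $\sum_j\pi_j=1$.

**Remark.** RSS word their definition of the graph in terms of pairs of variables. Their setting also stipulates that $\mathbf Z^{(j)}\sim D^{|C_j|}$, and their proof uses this. It is the only independence property that we use, and pairwise independence cannot replace it. Indeed, let the losses of a single classifier be the seven nontrivial parities of three fair bits. They are pairwise independent with mean $1/2$, and they all vanish with probability $1/8$. On that event, (1) with $\delta=1/10$ would read $\ln128\le\ln80$.

### 3.2 Chromatic PAC-Bayes Bounds

Let $\mathbf P_n$ and $\mathbf Q_n$ be distributions on $\mathcal H^n$, with marginals $P_n^j$ and $Q_n^j$. Define
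$$\bar e_{\mathbf Q_n}(\mathbf Z)=\sum_{j=1}^n\pi_j\,\mathbb E_{h\sim Q_n^j}\hat R(h,\mathbf Z^{(j)}),$$
where an empty $C_j$ contributes zero. The mean of this quantity, with $\mathbf Q_n$ held fixed, is
$$e_{\mathbf Q_n}=\mathbb E_{\mathbf Z'\sim\mathbf D_m}\bar e_{\mathbf Q_n}(\mathbf Z')=\sum_{j=1}^n\pi_j\,\mathbb E_{h\sim Q_n^j}R(h).$$

**Theorem 2 (Chromatic PAC-Bayes Bound (I); RSS).** *Fix $\mathbf D_m$, $\mathcal H$, $\delta\in(0,1]$, a cover $\mathbf C$ of weight $\omega$, and a prior $\mathbf P_n$. With probability at least $1-\delta$ over $\mathbf Z\sim\mathbf D_m$,*
$$\forall\mathbf Q_n,\quad \mathrm{kl}(\bar e_{\mathbf Q_n}(\mathbf Z)\|e_{\mathbf Q_n})\le\frac\omega m\left[\sum_{j=1}^n\alpha_j\mathrm{KL}(Q_n^j\|P_n^j)+\ln\frac{m+\omega}{\delta\omega}\right].\tag{3}$$

The proof is in Section 3.4. The second bound of RSS follows as in their paper.

**Theorem 3 (Chromatic PAC-Bayes Bound (II); RSS).** *Fix $\mathbf D_m$, $\mathcal H$, $\delta\in(0,1]$ and a prior $P$. With probability at least $1-\delta$ over $\mathbf Z\sim\mathbf D_m$,*
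$$\forall Q,\quad \mathrm{kl}(\hat e_Q(\mathbf Z)\|e_Q)\le\frac{\chi^*}m\left[\mathrm{KL}(Q\|P)+\ln\frac{m+\chi^*}{\delta\chi^*}\right].$$
*The same holds with the weight of any fixed cover in place of $\chi^*$.*

*Proof.* Apply Theorem 2 to the chosen cover with $\mathbf P_n=P^n$ and $\mathbf Q_n=Q^n$. The sum in (3) is $\mathrm{KL}(Q\|P)$, and $e_{\mathbf Q_n}=e_Q$. By (2),
$$\bar e_{\mathbf Q_n}(\mathbf Z)=\frac1m\sum_j\omega_j\sum_{i\in C_j}\mathbb E_{h\sim Q}\,r(h,Z_i)=\hat e_Q(\mathbf Z).\qquad\blacksquare$$

### 3.3 On the Relevance of Linearizing

Consider a classifier of risk $R$ that makes $K$ errors on $N$ independent examples. Besides Markov's inequality, the standard proofs have three ingredients.

- *An estimate of $\mathrm{kl}(K/N\|R)$.* RSS prove that $\mathbb E\,e^{N\mathrm{kl}(K/N\|R)}\le N+1$. Langford uses the fact that the observed count has probability at most $e^{-N\mathrm{kl}(K/N\|R)}$.
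- *A change of measure* from the prior to the posterior, with Jensen's inequality.
- *The joint convexity of $\mathrm{kl}$*, with Jensen's inequality again. RSS establish it by computing a Hessian.

The first and third ingredients work against each other. Forming $\mathrm{kl}(K/N\|R)$ amounts to choosing the best tilt for each classifier separately. Convexity then gives up that gain, since the conclusion involves only the best tilt for the averaged errors.

We keep a single, unspecified tilt for all classifiers and all sets of the cover. The resulting inequality is linear in $K$, $N$ and $NR$, so it can simply be averaged, and both ingredients disappear. The change of measure remains, and is handled by the same use of $\ln x\le x-1$ that makes the inequality linear.

### 3.4 Proof of Theorem 2

Put $s=m/\omega$ and $T=(s+1)/\delta$. For a pair $(j,h)$, let $N=|C_j|$ and $R=R(h)$, and let $K$ be the number of errors of $h$ on $\mathbf Z^{(j)}$. Write $\mathbb E_P$ for the average $\sum_j\alpha_j\mathbb E_{h\sim P_n^j}$ over pairs, and define $\mathbb E_Q$ likewise. Set $q=\bar e_{\mathbf Q_n}(\mathbf Z)$ and $p=e_{\mathbf Q_n}$. Since $\alpha_j|C_j|=s\pi_j$, the definitions read
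$$\mathbb E_PN=\mathbb E_QN=s,\qquad \mathbb E_QK=sq,\qquad \mathbb E_Q[NR]=sp.\tag{4}$$

**Counting.** For a fixed pair, $K$ takes the value $k\in\{0,\dots,N\}$ with probability $f_k=\binom NkR^k(1-R)^{N-k}$. Hence
$$\mathbb E_{\mathbf Z}[1/f_K]=\sum_{k:\,f_k>0}1\le N+1.$$
Exchanging the two expectations gives $\mathbb E_{\mathbf Z}\mathbb E_P[1/f_K]\le s+1$. By Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_P[1/f_K]\le T.\tag{5}$$

Fix a sample satisfying (5), and any $\mathbf Q_n$ for which the right side of (3) is finite. Let $\rho(j,h)=\frac{dQ_n^j}{dP_n^j}(h)$. Then
$$\mathbb E_Q\ln\rho=\sum_j\alpha_j\mathrm{KL}(Q_n^j\|P_n^j),\qquad \mathbb E_Q\frac1{T\rho f_K}\le\mathbb E_P\frac1{Tf_K}\le1.\tag{6}$$
In particular, $0<\rho f_K<\infty$ almost surely under the posterior.

**Linearizing.** Let $a,b>0$. One term of a binomial expansion is at most the whole sum:
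$$f_K\,a^Kb^{N-K}\le\big(aR+b(1-R)\big)^N.$$
Divide by $T\rho f_K$, take logarithms, and apply $\ln x\le x-1$ to the two logarithms on the right:
$$K\ln a+(N-K)\ln b-\ln(T\rho)\le N\big(aR+b(1-R)-1\big)+\Big(\frac1{T\rho f_K}-1\Big).\tag{7}$$
Now apply $\mathbb E_Q$. Each term is bounded or is integrable by (6). Using (4) and (6), we get
$$q\ln a+(1-q)\ln b-\frac1s\,\mathbb E_Q\ln(T\rho)\le ap+b(1-p)-1.\tag{8}$$

**Choosing the parameters.** Take $a=q/p$ and $b=(1-q)/(1-p)$. The right side of (8) vanishes, leaving
$$\mathrm{kl}(q\|p)\le\frac1s\big[\mathbb E_Q\ln\rho+\ln T\big],$$
which is (3).

If $p$ or $q$ lies in $\{0,1\}$, the same choice is made by a limit in (8). When a ratio equals $0$ or $+\infty$, let the corresponding parameter tend to it. When a ratio is $0/0$, that parameter does not occur in (8). $\blacksquare$

## 4 Applications

If all sets of a cover have the same size $N$, then $m/\omega=N$ by (4). Theorem 3 then gives (1) with $N$ in place of $m$. This recovers the following bounds of RSS.

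### 4.1 IID Case

The single set $[m]$, with weight $1$, is a cover. This proves Theorem 1.

### 4.2 General and Bipartite Ranking

In ranking, the data are the ordered pairs formed from $\ell\ge2$ IID examples, and the loss indicates a misranked pair. Any $\lfloor\ell/2\rfloor$ disjoint pairs are mutually independent. By symmetry, every pair belongs to the same number $d$ of such families, so giving each family the weight $1/d$ defines a cover. Thus (1) holds for the ranking risk with $\lfloor\ell/2\rfloor$ in place of $m$.

In bipartite ranking, condition on the labels, and suppose that $\ell^+\ge1$ are positive and $\ell^-\ge1$ are negative. The same construction applies to the positive-negative pairs, with families of size $\min(\ell^+,\ell^-)$. This gives the bound of RSS on the area under the ROC curve.

## 5 Conclusion

The chromatic PAC-Bayes bound rests on two facts. An error count on $N$ examples takes at most $N+1$ values, which accounts for the term $\ln(m/\omega+1)$. Its generating function factorizes, which gives an inequality that is linear in the errors and valid for all tilts at once. The divergence $\mathrm{kl}$ appears only when the tilt is chosen.

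We have not tried to reduce the logarithmic term. For IID data and $m\ge8$, Maurer (2004) replaces $m+1$ by $2\sqrt m$ using Stirling's formula, and our counting step does not give that refinement.

## 6 Appendix: Generalized Chromatic PAC-Bayes Bound

For bounded losses and unequal marginals, RSS give a separate argument, based on Janson's concentration inequality and a generic PAC-Bayes theorem. The proof above needs only a substitute for $1/f_K$.

We obtain one by comparing a random polynomial with its mean, coefficient by coefficient. Comparisons of this kind are used for portfolios by Cover and Ordentlich (1996) and for e-values by Ming et al. (2026, Theorem 3.3). The statement below could also be reached by adding the convex comparison inequalities of Hoeffding (1956) and Maurer (2004) to the standard proof. Here neither is needed.

**Theorem 4.** *Theorems 2 and 3 remain true for any measurable loss $r$ with values in $[0,1]$ and for arbitrary marginals of $\mathbf D_m$, where $e_{\mathbf Q_n}=\mathbb E_{\mathbf Z'\sim\mathbf D_m}\bar e_{\mathbf Q_n}(\mathbf Z')$ and $e_Q=\mathbb E_{\mathbf Z'\sim\mathbf D_m}\hat e_Q(\mathbf Z')$.*

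*Proof.* For a pair $(j,h)$, write $r_i=r(h,Z_i)$ and $R_i=\mathbb E_{\mathbf Z}r_i$. Put $K=\sum_{i\in C_j}r_i$, and let $NR$ stand for $\sum_{i\in C_j}R_i$. Then (4) still holds. Define random coefficients $c_k\ge0$ and a random variable $F$ by
$$\prod_{i\in C_j}\big(ar_i+b(1-r_i)\big)=\sum_{k=0}^Nc_k\,a^kb^{N-k},\qquad F=\sum_{k=0}^N\frac{c_k}{\mathbb E_{\mathbf Z}c_k},$$
with $0/0=0$ and $c/0=+\infty$ for $c>0$. A coefficient of mean zero vanishes almost surely, so $\mathbb E_{\mathbf Z}F\le N+1$. Therefore (5) and (6) follow as before, with $F$ in place of $1/f_K$.

Whenever $F$ is finite, $c_k\le F\,\mathbb E_{\mathbf Z}c_k$ for every $k$. Hence, for all $a,b>0$,
$$a^Kb^{N-K}\le\prod_{i\in C_j}\big(ar_i+b(1-r_i)\big)\le F\sum_{k=0}^N(\mathbb E_{\mathbf Z}c_k)\,a^kb^{N-k}=F\prod_{i\in C_j}\big(aR_i+b(1-R_i)\big).$$
The first step is the weighted arithmetic-geometric mean inequality, and the last uses independence. Divide by $T\rho$, take logarithms, and apply $\ln x\le x-1$ to $F/(T\rho)$ and to each of the other $N$ factors. This gives (7) with $F$ in place of $1/f_K$. The rest of the proofs of Theorems 2 and 3 is unchanged. $\blacksquare$

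Let $s=m/\chi^*\ge1$. With Pinsker's inequality $\mathrm{kl}(q\|p)\ge2(q-p)^2$, Theorem 4 yields
$$|\hat e_Q(\mathbf Z)-e_Q|^2\le\frac1{2s}\left[\mathrm{KL}(Q\|P)+\ln\frac{s+1}\delta\right].$$
This implies the generalized bound of RSS for $[0,1]$-valued losses, which has $2s-1$ in the denominator and $2s/\delta$ inside the logarithm.
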